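\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2cm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\LL}{\mathcal L}
\newcommand{\OO}{\mathcal O}
\newcommand{\HH}{\mathcal H}
\newcommand{\XX}{\mathcal X}
\newcommand{\EE}{\mathcal E}
\newcommand{\bG}{\mathbf G}
\newcommand{\bT}{\mathbf T}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}
\newcommand{\fe}{\mathfrak e}
\newcommand{\fa}{\mathfrak a}
\DeclareMathOperator{\im}{Im}
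\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\supp}{supp}

\title{\textbf{Random Bubble Clouds as Distributed Sources\\ for Acoustic Wave Control by a Single Transducer}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the control of the total acoustic pressure in $\R^3$ by one scalar exterior signal, acting on a passive cloud of $N$ lossless spherical bubbles of radius $\eps$. The centers are quasi-uniform in a bounded region $\Omega$, where the free field of the transducer has no zeros. The Minnaert frequencies are independent, have a common smooth density, and are known to the controller. We assume that $N\eps$ is at most a small constant.

\smallskip\noindent
Consider any interior source whose time spectrum is Lipschitz with values in $L^\infty(\Omega)$ and is supported in a band where that density is positive. We construct an explicit signal, emitted during $-2/\eps<t<-1/\eps$, that reproduces the field of this source. For the full transmission problem, the expected local $L^2$ error is $O(N^{-1/16}|\log\eps|^3)$, uniformly over $t\le1/\eps$. The expected amplitude of the signal is $O(N^{-1/2}|\log\eps|^{1/2})$ and the expected injected energy is $O((N\eps)^{-1})$. When $N$ grows like a power of $1/\eps$, every pressure profile in $C([0,T];L^2(\Omega))$ can therefore be tracked to any accuracy while the transducer is silent.

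\smallskip\noindent
The order $(N\eps)^{-1}$ is optimal for every target that is not a free wave, whatever the positions of the bubbles and the number of transducers. Tracking such a target with bounded energy thus requires $N\gtrsim1/\eps$, and one transducer achieves it at this critical density.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Interior Control by an Exterior Signal}

The purpose of this paper is to convert one exterior control, a scalar function of time, into a distributed interior control, a function of space and time. The conversion is done by a passive cloud of bubbles that does not depend on the target.

The question comes from Mukherjee and Sini \cite{MS1}. Motivated by sonotherapy, they propose to create a prescribed pressure in a region of interest by exciting injected bubbles from outside. Their clusters of bubbles act as finitely many Dirac sources. They track finitely many Dirichlet coefficients of the scattered pressure, for slowly modulated resonant profiles, with at least as many transducers as clusters. The error is $\eps^\gamma$ times an envelope norm, with $\gamma<1$. As they point out, the ideal source on the tracking interval is at most of order $\eps^{m+1}$ in that norm, where $m\ge10$. Their estimate therefore does not give a small relative error. The sequel \cite{MS2} treats optimal control for a finite-dimensional reduction.

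Ammari and Sini \cite{AS1} show that the states reached by finitely many point sources in a homogeneous medium have infinite codimension. In \cite{AS2} they consider the effective dispersive medium of a cloud of identical bubbles, and they produce one accessible resonant mode after the sources stop. They state that tracking general space-time pressure trajectories remains open.

We obtain such tracking for a different medium, a cloud whose bubbles have different Minnaert frequencies. The estimate concerns the total pressure of the transmission problem, without a spectral projection, and targets of order one. We also determine the order of the energy that is needed.

\subsection{Resonant Bubbles and Related Methods}

Near its Minnaert frequency, a small bubble scatters like a monopole \cite{AFGLZ1}. It rings for a time of order $1/\eps$, see \cite{LS}. A cloud has a collective effect of order one when $N\eps$ is of order one, see \cite{AZ} for effective media near resonance and \cite{MS3} for the time domain. The effective equation of \cite{MS3} is justified on fixed time intervals. We need times of order $1/\eps$, on which a signal can distinguish individual bubbles.

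The physical idea of exchanging temporal for spatial degrees of freedom is well known. It underlies one-channel time reversal \cite{DF,BF}, resonant metalenses \cite{LLRF}, focusing by one antenna in an open disordered medium \cite{PVFC}, and broadband focusing in bubbly media \cite{Lanoy,AFGLZ2}. Statistical stability through a large bandwidth is a basic feature of time reversal in random media \cite{BPZ}. Addressing uncoupled oscillators through their frequencies is the principle of ensemble control \cite{Li}. We know of no earlier theorem that synthesizes an arbitrary interior source from one channel in a system of interacting resonators.

Several tools are also borrowed. The multiple-scattering system and the form of its mean go back to Foldy \cite{Foldy}. Averaging a resolvent over one diagonal entry is the mechanism of Lloyd's model \cite{Lloyd}. The combination of Schur complements, a Ward identity and fluctuation averaging is standard for random matrices \cite{EKYY}. Inequality \eqref{eq:skorokhod} is the discrete form of the $L^2$ bound for the Skorokhod integral, see \cite{DH}. The lower bound on the energy uses the classical capacity argument for small obstacles \cite{RT}.

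\subsection{Control Framework: From One Signal to a Distributed Source}

The signal contains one tone for each bubble,
\begin{equation}\label{eq:control}
 \lambda(t)=\re\Big[\phi(\eps t)\sum_{j=1}^N a_j(\omega_j)e^{-i\omega_jt}\Big],
 \qquad |a_j|\le C/N,
\end{equation}
where $\omega_j$ is the Minnaert frequency of the $j$th bubble and $\phi$ is supported in $(-2,-1)$. During the emission the tones are out of phase, so the signal is small. The bubbles store its energy and continue to ring. Near $t=0$ their phases align and they radiate the prescribed field. The proof has three levels.

\medskip\noindent
\textit{\textbf{Level 1: Microscopic bubble dynamics.}}
When $N\eps$ is of order one, the resonances are as wide as their spacing. Each tone then excites several bubbles, and multiple scattering does not disappear in the limit. Estimating the Born series by absolute values would require $N\eps|\log\eps|$ to be small. Proposition~\ref{prop:moment} gives a second-moment bound under the sole condition that $N\eps$ is small. This is what allows us to reach bounded energy.

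\medskip\noindent
\textit{\textbf{Level 2: Effective sources.}}
We fix one frequency and average over all the others. The result is a deterministic medium with one resonant defect. Inverting this model gives the functions $a_j$, and the mean field is then close to the target.

\medskip\noindent
\textit{\textbf{Level 3: Tracking for a single cloud.}}
The field at a given frequency remains random, but its integral over the band concentrates, uniformly in time. An approximate solution and the spectral theorem transfer the result to the transmission problem.

\section{Mathematical Formulation and Main Results}

\subsection{Geometric and Functional Setting}

Fix a nonempty bounded open set $\Omega\subset\R^3$, a compact interval $I\subset(0,\infty)$ of positive length, and a real transducer profile $b\in C_c^\infty(\R^3\setminus\overline\Omega)$. The pressure is observed in a fixed open ball $\OO\supset\overline\Omega\cup\supp b$. We set
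\[
 \HH=L^2(\OO),\qquad G_z(x)=\frac{e^{iz|x|}}{4\pi|x|},\qquad
 \theta=N\eps,\qquad \LL=\log(1/\eps).
\]
The pairing $(u,v)=\int uv$ is bilinear, and functions are extended by zero where needed. We also fix a nonzero envelope $\phi\in C_c^\infty(-2,-1)$ with $\phi\ge0$.

\begin{assumption}[Quasi-uniform centers]\label{as:geometry}
The centers $y_1,\dots,y_N\in\Omega$ are deterministic. For fixed $c_1,c_2>0$,
\[
 |y_j-y_k|\ge c_1N^{-1/3}\quad(j\ne k),\qquad
 \Omega\subset\bigcup_jB(y_j,c_2N^{-1/3}).
\]
\end{assumption}

\begin{assumption}[Material scaling]\label{as:material}
The bubbles are $D_j=B(y_j,\eps)$. For a fixed $\bar\rho>0$, the mass density and bulk modulus are
\[
 (\rho,\kappa)=(1,1)\ \text{ outside }D=\bigcup_jD_j,\qquad
 (\rho,\kappa)=\big(\bar\rho\,\eps^2,\ \omega_j^2\eps^2/3\big)\ \text{ in }D_j.
\]
The Minnaert frequencies $\omega_j$ are independent, with a common probability density $n\in C_c^\infty(0,\infty)$ that is positive on $I$.
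\end{assumption}

\begin{assumption}[Transducer accessibility]\label{as:access}
$(G_\omega*b)(y)\ne0$ for all $y\in\overline\Omega$ and $\omega\in I$.
\end{assumption}

\noindent\textit{Realizability of the assumptions.}
Any maximal $\varrho$-separated subset of $\Omega$, with $\varrho$ small, satisfies Assumption~\ref{as:geometry}. For Assumption~\ref{as:access}, take $b\ge0$ nonzero and radial about $x_0$, supported in a closed ball about $x_0$ that misses $\overline\Omega$ and has radius less than $\pi/\max I$. Outside that ball,
\[
 G_\omega*b=G_\omega(\cdot-x_0)\int b(x)\frac{\sin\omega|x-x_0|}{\omega|x-x_0|}\,dx\ne0 .
\]

\subsection{The Ideal Distributed Source and its Physical Realization}

\begin{definition}[Ideal interior source]
A spectrum is admissible if it is a Lipschitz map $f:\R\to L^\infty(\Omega;\mathbb C)$ that vanishes outside $I$. Its Lipschitz constant is denoted by $\|f\|_*$. The associated source and its retarded free-space field are
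\begin{gather*}
 F(x,t)=\re\frac1{2\pi}\int_Ie^{-i\omega t}f(x,\omega)\,d\omega,\\
 p_F(x,t)=\int_\Omega\frac{F(y,t-|x-y|)}{4\pi|x-y|}\,dy
 =\re\frac1{2\pi}\int_Ie^{-i\omega t}\,\big(G_\omega*f(\omega)\big)(x)\,d\omega .
\end{gather*}
\end{definition}

\begin{definition}[Physical transmission problem]
For $\lambda\in C_c^\infty(\R)$, the total pressure $u$ is the finite-energy solution of
\begin{equation}\label{eq:pde}
 \kappa^{-1}\partial_t^2u-\Div(\rho^{-1}\nabla u)=\lambda(t)b(x)\quad\text{in }\R^3\times\R
\end{equation}
that vanishes before the signal starts. The weak formulation contains the transmission conditions on $\partial D$. The energy is
\[
 \EE(t)=\frac12\int_{\R^3}\big(\kappa^{-1}|\partial_tu|^2+\rho^{-1}|\nabla u|^2\big)\,dx .
\]
After the signal stops, $\EE(t)$ is constant. This constant is the injected energy $\EE_\lambda$.
\end{definition}

\subsection{Control Objective and Main Results}

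Unless stated otherwise, constants depend only on $\Omega,\OO,I,b,\phi,n,\bar\rho,c_1,c_2$.

\begin{theorem}[Realization of a distributed source by one transducer]\label{thm:main}
Let Assumptions~\ref{as:geometry}--\ref{as:access} hold. There are $\eps_0,\theta_0,C>0$ such that the following is true for $\eps\le\eps_0$ and $N\eps\le\theta_0$. For every admissible $f$, let $\lambda$ be the signal \eqref{eq:control} with the deterministic functions $a_j$ of \eqref{eq:aj}. It is linear in $f$ and supported in $(-2/\eps,-1/\eps)$, and it has the following properties.
\begin{enumerate}[(i)]
\item \textit{Tracking of the total pressure.}
\[
 \E\sup_{t\le1/\eps}\|u(t)-p_F(t)\|_{L^2(\OO)}\le C\LL^3N^{-1/16}\|f\|_* .
\]
\item \textit{Amplitude.} $\E\sup_t|\lambda(t)|^2\le C\LL N^{-1}\|f\|_*^2$.
\item \textit{Energy.} $\E\,\EE_\lambda\le C(N\eps)^{-1}\|f\|_*^2$.
\end{enumerate}
\end{theorem}

On a bounded time interval, the restriction to the band $I$ can be removed, however narrow $I$ is.

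\begin{corollary}[Tracking of arbitrary profiles]\label{cor:any}
Let Assumptions~\ref{as:geometry}--\ref{as:access} hold, and let $\eps\to0$ with $\eps^{-a}\le N\le\theta_0/\eps$ for some fixed $a>0$. Fix $T,\delta>0$ and a real profile $p\in C([0,T];L^2(\Omega))$. There are signals of the form \eqref{eq:control} such that
\[
 \limsup_{\eps\to0}\E\sup_{0\le t\le T}\|u(t)-p(t)\|_{L^2(\Omega)}\le\delta,\qquad
 \E\sup_{t\le1/\eps}\|u(t)\|_{L^2(\OO\setminus\Omega)}\to0 .
\]
Moreover $\E\sup_t|\lambda(t)|^2\to0$ and $\E\,\EE_\lambda\le C_{p,\delta}/(N\eps)$.
\end{corollary}

The next result is deterministic and uses none of the three assumptions.

\begin{theorem}[Lower bound on the energy]\label{thm:lower}
Let $J_0$ be a bounded open interval, and let $p\in C(\overline{J_0};L^2(\Omega))$ satisfy $(\partial_t^2-\Delta)p\ne0$ in $\mathcal D'(\Omega\times J_0)$. There are $\delta,c>0$, depending only on $p$, with the following property. Take any $N$ balls of radius $\eps\le1$ and any coefficients $0<\rho,\kappa\le1$ equal to $1$ outside them. Let $u$ be a finite-energy solution of the acoustic equation with arbitrary sources outside $\Omega$. Then
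\[
 \sup_{t\in J_0}\|u(t)-p(t)\|_{L^2(\Omega)}\le\delta
 \quad\Longrightarrow\quad \sup_{t\in J_0}\EE(t)\ge\frac c{N\eps}.
\]
\end{theorem}

Theorem~\ref{thm:lower} applies to $p_F$ whenever $F\ne0$. For $\eps^{-a}\le N\le\theta_0/\eps$, the order in Theorem~\ref{thm:main}(iii) therefore cannot be improved by adding transducers or by designing the cloud. If $N\eps\to0$, tracking $p_F$ with bounded energy is impossible. If $N=\lfloor\theta_0/\eps\rfloor$, one transducer achieves it with vanishing error.

\begin{remark}[Scope]\normalfont
The bubbles are not tuned, but the signal uses their positions and their realized frequencies. The model is linear and has no viscous or thermal loss. The estimate is in $L^2$, so it does not bound the pressure pointwise near the bubbles. Nothing is claimed for $t>1/\eps$ or for large $N\eps$, and we do not expect the exponent $1/16$ to be optimal.
\end{remark}

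\subsection*{Organisation of the paper}

Section~\ref{sec:FL} proves the moment bounds for the point-scatterer system. Section~\ref{sec:mean} constructs the signal and computes the mean field, and Section~\ref{sec:conc} proves concentration. Section~\ref{sec:pde} returns to bubbles of finite size. The main results are proved in Section~\ref{sec:proof}.

In the proof of Theorem~\ref{thm:main} we take $\|f\|_*=1$. We omit $\re$ in the definitions of $\lambda$ and $p_F$, since real parts can be taken at the end. We decrease $\eps_0$ and $\theta_0\le1$ finitely many times. We fix a compact interval $I'\subset(0,\infty)$ that contains $I$ in its interior.

\section{Bubble Dynamics and the Random Transfer Operator}\label{sec:FL}

\subsection{The Foldy--Lax System and its Dissipation}

For $\re z>0$ and $\im z\ge0$, set
\[
 \alpha_k=\frac{\omega_k^2-z^2}{4\pi\eps z^2},\qquad s=\frac{iz}{4\pi},\qquad
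 K_{kl}=G_z(y_k-y_l)\ \ (k\ne l),\qquad K_{kk}=0 .
\]
The monopole strengths $q$ generated by incident values $g$ solve
\begin{equation}\label{eq:FL}
 (\alpha_k-s)q_k=(g+Kq)_k,\qquad\text{that is,}\qquad
 \Gamma q=g,\quad \Gamma=\operatorname{diag}(\alpha_k)-s\,\Id-K .
\end{equation}
The matrix $\Gamma$ is symmetric, and the term $s$ is the radiation damping of each bubble. Write $R=\Gamma^{-1}$ and $\gamma_k=G_z(\cdot-y_k)$. For $h\in\HH$, define
\begin{equation}\label{eq:G}
 \bG_0h=G_z*h,\qquad \bG h=\bG_0h+\sum_kq_k\gamma_k,\qquad q=Rg,\quad g_k=(h,\gamma_k).
\end{equation}
We regard $\bG_0$ and $\bG$ as operators on $\HH$.

\begin{lemma}\label{lem:diss}
Let $\re z,\im z>0$. Then $-\im\alpha_k\ge c\im(z^2)/(\eps|z|^4)=:\delta_z$. For $w\in\mathbb C^N$ and $h\in\HH$,
\begin{equation}\label{eq:diss}
 -\im(w^*\Gamma w)\ge\sum_k(-\im\alpha_k)|w_k|^2,\qquad
 \im(\bG h,\bar h)\ge\delta_z\|q\|_2^2 .
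\end{equation}
In particular $R$ exists, $\|R\|_{\ell^2\to\ell^2}\le1/\delta_z$ and $\im R_{kk}>0$. The same holds for every subfamily of the bubbles.
\end{lemma}

\begin{proof}
We have $-\im\alpha_k=\omega_k^2\im(z^2)/(4\pi\eps|z|^4)$. By the resolvent identity,
\[
 \im G_z(y-y')=\im(z^2)\int_{\R^3}G_z(x-y)\overline{G_z(x-y')}\,dx .
\]
So $\im G_z$ is a continuous positive definite kernel, with value $\im s$ at the origin. Applying it to the measure $h\,dx+\sum_kw_k\delta_{y_k}$ gives
\[
 \im\Big[\Big(\bG_0h+\sum_kw_k\gamma_k,\ \bar h\Big)+w^*(g+sw+Kw)\Big]\ge0 .
\]
The choice $h=0$ proves the first inequality, and hence invertibility. The choice $w=q$ proves the second. Finally, let $\one_k$ be the $k$th basis vector. For $w=R\one_k$ we have $w^*\Gamma w=\overline{R_{kk}}$, so $\im R_{kk}>0$.
\end{proof}

From now on, unless stated otherwise,
\[
 z=\omega+i\eps,\qquad \omega\in I'.
\]
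Then $\delta_z\ge c$, and all estimates are uniform in $\omega$. By Assumption~\ref{as:geometry}, at most $CN\varrho^3$ other centers lie within distance $\varrho$ of $y_k$. Summing over dyadic shells, with $l\ne k$, we get
\begin{equation}\label{eq:sums}
 \sum_l|y_k-y_l|^{-1}\le CN,\qquad
 \sum_{|y_k-y_l|<\varrho}|y_k-y_l|^{-2}\le CN\varrho,\qquad
 \sum_l|y_k-y_l|^{-4}\le CN^{4/3}.
\end{equation}
The $k$th column $K_k$ of $K$ thus satisfies $\|K_k\|_1\le CN$, $\|K_k\|_2\le CN^{1/2}$ and $\|K_k\|_\infty\le CN^{1/3}$.

\subsection{Averaging over One Minnaert Frequency}

A superscript $(k)$ refers to the system without bubble $k$, with vectors and matrices padded by zeros. Define
\[
 w^k=\one_k+R^{(k)}K_k,\qquad \Sigma_k=s+K_k^\top R^{(k)}K_k,\qquad
 v_k=(w^k)^\top g=g_k+(Kq^{(k)})_k,\qquad W_k=\sum_lw^k_l\gamma_l .
\]
For deterministic $g$, none of these depends on $\omega_k$. We have $\Gamma w^k=(\alpha_k-\Sigma_k)\one_k$. With $\tau_k=(\alpha_k-\Sigma_k)^{-1}=R_{kk}$, the Schur complement formula reads $R=R^{(k)}+\tau_kw^k(w^k)^\top$. Consequently
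\begin{gather}
 q-q^{(k)}=\tau_kv_kw^k,\qquad q_k=\tau_kv_k,\qquad (g+Kq)_k=v_k+(\Sigma_k-s)q_k,\label{eq:cavity}\\
 (\bG-\bG^{(k)})h=\tau_k\,(W_k,h)\,W_k,\qquad (W_k,h)=(\bG^{(k)}h)(y_k).\label{eq:rankone}
\end{gather}
Apply \eqref{eq:diss} to $w^k$, for which $(w^k)^*\Gamma w^k=\alpha_k-\Sigma_k$. This gives $\im\Sigma_k\ge c\sum_{l\ne k}|w^k_l|^2$. Together with $\|R^{(k)}\|\le C$, we obtain
\begin{equation}\label{eq:ward}
 \im\Sigma_k\ge0,\qquad \|w^k\|_2^2\le C(1+\im\Sigma_k),\qquad |\Sigma_k|\le CN .
\end{equation}

Let $\E_k$ denote integration in $\omega_k$ alone. Set
\[
 m(\zeta)=\E\frac1{\omega_1^2-\zeta},\qquad \eta(z)=4\pi\eps z^2m(z^2).
\]
Since $\omega_1^2$ has a smooth compactly supported density, $m$ and $m'$ extend to bounded continuous functions on the closed upper half-plane.

\begin{lemma}\label{lem:one}
For every subfamily containing bubble $k$,
\[
 |\E_k\tau_k|\le C\eps,\qquad |\E_k\tau_k-\eta|\le C\eps^2|\Sigma_k|,\qquad
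 \E_k|\tau_k|\le C\eps\LL,\qquad \E_k|\tau_k|^2\le\frac{C\eps}{1+\im\Sigma_k}.
\]
Moreover $\int_{I'}|\tau_k(\omega+i\eps)|\,d\omega\le C\eps\LL$ for every realization.
\end{lemma}

\begin{proof}
Write $\tau_k=4\pi\eps z^2/(\omega_k^2-\zeta)$ with $\zeta=z^2(1+4\pi\eps\Sigma_k)$. Since $\eps|\Sigma_k|\le C\theta_0$ is small,
\[
 \im\zeta=2\omega\eps(1+4\pi\eps\re\Sigma_k)+4\pi\eps(\omega^2-\eps^2)\im\Sigma_k\ge c\eps(1+\im\Sigma_k).
\]
Hence $\E_k\tau_k=4\pi\eps z^2m(\zeta)$, which gives the first two bounds. The next two follow by integrating $|x-\zeta|^{-1}$ and $|x-\zeta|^{-2}$ against the bounded density of $\omega_k^2$.

By Lemma~\ref{lem:diss}, $\tau_k$ is a holomorphic function of $z^2$ that maps the upper half-plane into itself. Its modulus at $z^2=i$ is at most $C\eps$. The Herglotz representation gives
\[
 \tau_k=A_0+A_1z^2+\int_\R\frac{1+xz^2}{x-z^2}\,d\varpi(x),\qquad |A_0|+A_1+\varpi(\R)\le C\eps,
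\]
with $A_0$ real and $A_1,\varpi\ge0$. For $z=\omega+i\eps$, the integral over $I'$ of the modulus of the kernel is at most $C\LL$, uniformly in $x$.
\end{proof}

\subsection{A Second-moment Bound up to the Critical Density}

We allow the data in \eqref{eq:FL} to take values in a Hilbert space $\XX$. Then $q_k$ and $v_k$ belong to $\XX$, and \eqref{eq:cavity} is unchanged.

\begin{proposition}\label{prop:moment}
Let $g_k\in\XX$ and $x_k\in\mathbb C$ be deterministic, with $\|g_k\|\le1$. If $\theta_0$ is small, then for every subfamily of the bubbles
\[
 \E\|v_k\|^2\le4,\qquad \E\Big\|\sum_kx_kq_k\Big\|^2\le C\eps\sum_k|x_k|^2 .
\]
\end{proposition}

\begin{proof}
Let $M$ be the maximum of $(\E\|v_k\|^2)^{1/2}$ over all subfamilies and all $k$ in them. It is finite by Lemma~\ref{lem:diss}. Fix a subfamily and write $q_k=\E_kq_k+\Delta_kq_k$, where $\Delta_k=\Id-\E_k$.

\smallskip\noindent\textit{Step 1: The conditional means.}
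Since $\E_kq_k=(\E_k\tau_k)v_k$, Lemma~\ref{lem:one} gives
\[
 \E\Big\|\sum_kx_k\E_kq_k\Big\|^2\le C\eps^2\|x\|_1^2M^2\le C\theta\eps\|x\|_2^2M^2 .
\]

\noindent\textit{Step 2: The fluctuations.}
The $\Delta_k$ are commuting orthogonal projections on the square-integrable $\XX$-valued random variables. Hence $\E\langle\Delta_kq_k,\Delta_lq_l\rangle=\E\langle\Delta_lq_k,\Delta_kq_l\rangle$. We expand the square and apply Cauchy--Schwarz, pairing $x_l$ with $\Delta_lq_k$:
\begin{equation}\label{eq:skorokhod}
 \E\Big\|\sum_kx_k\Delta_kq_k\Big\|^2
 \le\sum_{k,l}\E\big[\,|x_l|\|\Delta_lq_k\|\cdot|x_k|\|\Delta_kq_l\|\,\big]
 \le\sum_l|x_l|^2\sum_k\E\|\Delta_lq_k\|^2 .
\end{equation}
Now $\Delta_lq_k=\Delta_l(q_k-q_k^{(l)})$. By \eqref{eq:cavity}, \eqref{eq:ward} and Lemma~\ref{lem:one},
\[
 \sum_k\E\|\Delta_lq_k\|^2\le\E\big[\|v_l\|^2\,\|w^l\|_2^2\ \E_l|\tau_l|^2\big]\le C\eps M^2 .
\]
Here the factor $1+\im\Sigma_l$ in the bound for $\|w^l\|_2^2$ cancels against the one in the bound for $\E_l|\tau_l|^2$. For this reason no fourth moment appears.

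\smallskip\noindent\textit{Step 3: Closing the estimate.}
We have proved $\E\|\sum_kx_kq_k\|^2\le C\eps\|x\|_2^2M^2$ in every subfamily. Apply this to $v_k=g_k+\sum_lK_{kl}q_l^{(k)}$, with $x=K_k$. It follows that $M\le1+C\theta^{1/2}M$. So $M\le2$ when $\theta_0$ is small.
\end{proof}

\begin{corollary}\label{cor:moment}
We have $\E\|W_k\|_\HH^2\le C$, $\ \E\|\bG-\bG_0\|^2\le C\theta$ and $\E|\Sigma_k|^2\le CN^{2/3}$.
\end{corollary}

\begin{proof}
Take $\XX=\HH$ and $g_k=\gamma_k$, which is bounded in $\HH$. Then $v_k=W_k$. The kernel of $\bG-\bG_0$ is $\sum_k\gamma_k(x)q_k(x')$, so its expected squared Hilbert--Schmidt norm is at most $C\eps\sum_k\|\gamma_k\|_\HH^2\le C\theta$. For the last bound, use the subfamily without $k$ and $g=x=K_k$. This gives $\E|\Sigma_k-s|^2\le C\eps\|K_k\|_2^2\|K_k\|_\infty^2\le CN^{2/3}$.
\end{proof}

\section{Construction of the Signal and the Mean Field}\label{sec:mean}

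From now on $g_k=(G_z*b)(y_k)$ and $q=Rg$.

\subsection{The Effective System and the Coefficients}

For $\re z\in I'$ and $0\le\im z\le1$ we have $|\eta|+|\eta'|\le C\eps$. The absolute row and column sums of $K$ and $\partial_zK$ are at most $CN$. We can therefore define, by a Neumann series,
\[
 P=(\Id-\eta K)^{-1},\qquad d_j=(KP)_{jj}=\eta\,K_j^\top PK_j .
\]
The matrices $P$, $P^{-1}$ and their $z$-derivatives are uniformly bounded on $\ell^1$, $\ell^2$ and $\ell^\infty$. The numbers $(Pg)_j$ and $d_j$ are uniformly Lipschitz in $z$, and
\begin{equation}\label{eq:small}
 |(Pg)_j-g_j|+|d_j|\le C\theta .
\end{equation}

Partition $\Omega$ into the Voronoi cells $\Omega_j$ of the centers, so that $\Omega_j\subset B(y_j,c_2N^{-1/3})$. Set
\[
 \Phi(\zeta)=\int e^{i\zeta t}\phi(t)\,dt,\qquad
 H_j(\omega)=4\pi^2i\omega\,\Phi\Big(-\frac{i\omega^2}2-2\pi\omega\,d_j(\omega)\Big),\qquad
 \mathbf f_j(\omega)=\int_{\Omega_j}f(y,\omega)\,dy .
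\]
With every quantity evaluated at the real frequency $z=\omega$, define
\begin{equation}\label{eq:aj}
 a_j(\omega)=\frac{\big((\Id-\eta K)\mathbf f\big)_j}{n(\omega)\,(Pg)_j\,H_j}\quad(\omega\in I),
 \qquad a_j(\omega)=0\quad(\omega\notin I).
\end{equation}
We have $\Phi(-i\omega^2/2)=\int e^{\omega^2t/2}\phi(t)\,dt>0$. By \eqref{eq:small} and Assumptions~\ref{as:material} and \ref{as:access}, the denominator is therefore bounded away from zero. Since $|\Omega_j|\le C/N$ and $f$ vanishes at the endpoints of $I$,
\begin{equation}\label{eq:ajbound}
 \sup_\R|a_j|+\operatorname{Lip}(a_j)\le C/N .
\end{equation}

The Fourier--Laplace transform of the signal is
\[
 \Lambda(z)=\int e^{izt}\lambda(t)\,dt=\sum_j\psi_j,\qquad
 \psi_j=\eps^{-1}a_j(\omega_j)\,\Phi\Big(\frac{z-\omega_j}\eps\Big).
\]
Put $\Lambda_*=\sum_j|\psi_j|$.

\begin{lemma}\label{lem:signal}
For every realization, $\int_\R|\psi_j|\,d\omega\le C/N$. Moreover
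\[
 |\E\Lambda|\le C\eps,\qquad \E\Lambda_*\le C,\qquad \E\Lambda_*^2\le C\theta^{-1},\qquad \E\Lambda_*^4\le C\theta^{-3}.
\]
If $Y$ is any random variable with $0\le Y\le\eps^{-10}$, then
\begin{equation}\label{eq:weight}
 \E[\Lambda_*^\nu Y]\le C(\LL/\theta)^\nu\,\E Y+C\eps^{10},\qquad \nu=1,2 .
\end{equation}
\end{lemma}

\begin{proof}
The function $\xi\mapsto\Phi(i-\xi)$ is a Schwartz function with integral $2\pi\phi(0)=0$. With \eqref{eq:ajbound}, this gives the bound on $\int|\psi_j|$ and
\[
 \E\Lambda=\sum_j\int(na_j)(\omega+\eps\xi)\,\Phi(i-\xi)\,d\xi=O(\eps).
\]
Next, $\Lambda_*\le CS/\theta$ with $S=\sum_j(1+(\omega-\omega_j)^2/\eps^2)^{-1}$. This is a sum of independent variables in $[0,1]$, and $\E S\le C\theta$. Hence $\E S^2+\E S^4\le C\theta$ and $\E e^S\le C$. In particular $\mathbb P(S>22\LL)\le C\eps^{22}$. Splitting according to this event and using $\Lambda_*\le C/\eps$ proves \eqref{eq:weight}.
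\end{proof}

By Lemma~\ref{lem:diss}, the quantities $\|q\|_1$, $|v_k|$, $|\Sigma_k|$, $\|W_k\|$ and $\|\bG\|$ are always at most $CN$. The hypothesis on $Y$ thus holds in every application below, and the term $\eps^{10}$ is absorbed by the bounds we state.

\subsection{Realization of the Source in the Mean}

\begin{proposition}\label{prop:mean}
For $\omega\in I'$, we have $\big\|\E[\Lambda\,\bG b](\omega+i\eps)-G_\omega*f(\omega)\big\|_\HH\le C\LL N^{-1/6}$.
\end{proposition}

\begin{proof}
\textit{Step 1: The defect in the effective equation.}
Let $\fe_k=\E_k[q_k-\eta(g+Kq)_k]$. By \eqref{eq:cavity} and Lemma~\ref{lem:one},
\[
 \fe_k=\big(\E_k\tau_k-\eta-\eta(\Sigma_k-s)\E_k\tau_k\big)v_k,\qquad
 |\fe_k|\le C\eps^2(1+|\Sigma_k|)|v_k| .
\]
Proposition~\ref{prop:moment} and Corollary~\ref{cor:moment} give $\E|\fe_k|\le C\eps^2N^{1/3}$. For each $j$, define a vector $\fe^j$ by $\fe^j_k=\E[\fe_k\,|\,\omega_j]$ for $k\ne j$ and $\fe^j_j=0$. Since $\psi_j$ is a function of $\omega_j$, \eqref{eq:weight} yields
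\begin{equation}\label{eq:defect}
 \sum_j\E\big[|\psi_j|\,\|\fe^j\|_1\big]\le\sum_k\E[\Lambda_*|\fe_k|]\le C\LL\eps N^{1/3}.
\end{equation}

\noindent\textit{Step 2: One frequency fixed.}
Let $Q^j=\E[q\,|\,\omega_j]$ and $\tau_j^0=(\alpha_j-s)^{-1}$, so that $|\tau_j^0|\le C$. The $j$th equation of \eqref{eq:FL} gives $Q^j_j=\tau_j^0(g+KQ^j)_j$ exactly. For the other components we use Step~1. Thus
\[
 Q^j=\eta(g+KQ^j)+\beta_j\one_j+\fe^j,\qquad \beta_j:=(\tau_j^0-\eta)(g+KQ^j)_j .
\]
It follows that
\begin{equation}\label{eq:Qj}
 Q^j=P(\eta g+\beta_j\one_j+\fe^j),\qquad
 (g+KQ^j)_j=(Pg)_j+\beta_jd_j+(KP\fe^j)_j .
\end{equation}
We have $|(\tau_j^0-\eta)d_j|\le C\theta\le1/2$ and $|(KP\fe^j)_j|\le CN^{1/3}\|\fe^j\|_1$. Solving for $\beta_j$ gives
\begin{equation}\label{eq:beta}
 \beta_j=\frac{(Pg)_j}{\alpha_j-s-d_j}+O\big(\eps+N^{1/3}\|\fe^j\|_1\big).
\end{equation}

\noindent\textit{Step 3: The resonant integral.}
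Substitute $\omega_j=\omega+\eps\xi$ and put $\xi_j=i+i\omega^2/2+2\pi\omega d_j(\omega)$. Then $\im\xi_j\ge1/2$, and
\[
 \alpha_j-s-d_j=\frac{\xi-\xi_j}{2\pi\omega}+O\big(\eps(1+\xi^2)\big).
\]
Both the left side and the leading term have imaginary part at most $-c$. The entire function $\xi\mapsto\Phi(i-\xi)$ decays rapidly in the closed upper half-plane, because $\phi$ is supported in negative times. By \eqref{eq:ajbound} and the residue theorem,
\[
 \E\frac{\psi_j}{\alpha_j-s-d_j}
 =(na_j)(\omega)\int_\R\frac{2\pi\omega\,\Phi(i-\xi)}{\xi-\xi_j}\,d\xi+O(\eps/N)
 =(na_jH_j)(\omega)+O(\eps/N).
\]

\noindent\textit{Step 4: Summation.}
By \eqref{eq:Qj},
\[
 \E[\Lambda q]=\sum_j\E[\psi_jQ^j]
 =P\Big(\eta g\,\E\Lambda+\sum_j\E[\psi_j\beta_j]\one_j+\sum_j\E[\psi_j\fe^j]\Big).
\]
We insert \eqref{eq:beta}, Step~3 and the definition \eqref{eq:aj}. The errors are controlled by \eqref{eq:defect} and Lemma~\ref{lem:signal}. Replacing $z$ by $\omega$ in $P$ and $(Pg)_j$ costs $O(\eps)$ in $\ell^1$. We obtain
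\[
 \|\E[\Lambda q]-\mathbf f(\omega)\|_1\le C\eps+C\LL\eps N^{2/3}\le C\LL N^{-1/3}.
\]
Finally, $\E[\Lambda\bG b]=(\E\Lambda)\bG_0b+\sum_k\E[\Lambda q_k]\gamma_k$. For $y\in\Omega_k$ we have
\[
 \|\gamma_k-G_\omega(\cdot-y)\|_\HH\le C(\eps+|y-y_k|^{1/2})\le CN^{-1/6}.
\]
Hence $\|\sum_k\mathbf f_k\gamma_k-G_\omega*f\|_\HH\le CN^{-1/6}$, which completes the proof.
\end{proof}

\section{Self-averaging, Uniformly in Time}\label{sec:conc}

Let $J=[-2/\eps,1/\eps]$. We use the following inequality \cite[Section~2]{Pinelis}: if $2\le\nu<\infty$, then square-integrable martingale differences $Z_k$ with values in a real $L^\nu$ space satisfy
\begin{equation}\label{eq:pinelis}
 \E\Big\|\sum_kZ_k\Big\|_{L^\nu}^2\le(\nu-1)\sum_k\E\|Z_k\|_{L^\nu}^2 .
\end{equation}
It also holds in $L^\nu(J;\XX)$ for a separable Hilbert space $\XX$. Indeed, as a real space, $\XX$ embeds isometrically in an $L^\nu$ space by means of Gaussian variables.

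\begin{lemma}\label{lem:sup}
Let $X,X^{(1)},\dots,X^{(N)}$ be bounded measurable functions of $(\omega_1,\dots,\omega_N)$ with values in $C^1(J;\XX)$. If $X^{(k)}$ does not depend on $\omega_k$, then
\[
 \E\|X-\E X\|_{C(J;\XX)}^2\le C\LL\sum_k\E\|X-X^{(k)}\|_{C^1(J;\XX)}^2 .
\]
\end{lemma}

\begin{proof}
Take $\nu=\LL$ and consider $Z=(X,X')$ in $L^\nu(J;\XX\times\XX)$. Define $Z^{(k)}$ in the same way from $X^{(k)}$. The differences of the Doob martingale of $Z$ are $Z_k=\E[\Delta_k(Z-Z^{(k)})\,|\,\omega_1,\dots,\omega_k]$. Hence $\E\|Z_k\|^2\le4\E\|Z-Z^{(k)}\|^2$. For any $Y\in C^1(J;\XX)$, the fundamental theorem of calculus on unit intervals gives
\[
 \|Y\|_{C(J)}\le2\|(Y,Y')\|_{L^\nu(J)}\le C|J|^{1/\nu}\|Y\|_{C^1(J)} .
\]
Since $|J|^{1/\LL}\le C$, the lemma follows from \eqref{eq:pinelis}.
\end{proof}

\begin{proposition}\label{prop:conc}
Let $Y(t)=\frac1{2\pi}\int_{I'}e^{-i\omega t}\Lambda\,\bG b\,d\omega$. Then $\E\sup_{t\in J}\|Y(t)-\E Y(t)\|_\HH\le C\LL^3N^{-1/16}$.
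\end{proposition}

\begin{proof}
We have only second moments of $\bG$. We therefore first add a small artificial absorption in $\OO$.

\smallskip\noindent\textit{Step 1: Absorption.}
For $0<\sigma\le1$, set $\bT=(\Id-i\sigma\bG)^{-1}\bG$. By \eqref{eq:diss}, the inverse exists and has norm at most $1$. Since $i\sigma\bT=(\Id-i\sigma\bG)^{-1}-\Id$ and $\bG-\bT=-i\sigma\bG\bT$,
\[
 \|\bT\|\le2/\sigma,\qquad \|\bG-\bT\|\le\sigma\|\bG\|^2 .
\]
Define $X$ like $Y$, with $\bT$ in place of $\bG$. By Corollary~\ref{cor:moment} and Lemma~\ref{lem:signal},
\begin{equation}\label{eq:absorb}
 \E\sup_t\|Y(t)-X(t)\|\le C\sigma\int_{I'}\E\big[\Lambda_*(1+\|\bG-\bG_0\|^2)\big]\,d\omega\le C\sigma\LL .
\end{equation}

\noindent\textit{Step 2: The influence of one bubble.}
Let $h=(\Id-i\sigma\bG^{(k)})^{-1}b$ and $V=\bG^{(k)}h=\bT^{(k)}b$. By \eqref{eq:rankone},
\[
 (\bT-\bT^{(k)})b=(\Id-i\sigma\bG)^{-1}(\bG-\bG^{(k)})h=\tau_k\,V(y_k)\,(\Id-i\sigma\bG)^{-1}W_k .
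\]
In $\OO$ we have $-\Delta V=z^2V+h+\sum_{l\ne k}q'_l\delta_{y_l}$, where $q'$ is the vector of strengths associated with $h$ in the system without $k$. We know that $\|h\|\le C$ and $\|V\|\le C/\sigma$. By \eqref{eq:diss}, $\|q'\|_2^2\le C/\sigma$.

Let $\chi\in C_c^\infty(B(0,1))$ equal $1$ near the origin, and suppose $B(y_k,\varrho)\subset\OO$. We test the equation with $\chi((x-y_k)/\varrho)/(4\pi|x-y_k|)$, which is allowed because $V$ is $H^2$ near $y_k$. The negative Laplacian of this test function is $\delta_{y_k}$ plus a function of size $O(\varrho^{-3})$ supported in $B(y_k,\varrho)$. With \eqref{eq:sums}, we get
\[
 |V(y_k)|\le C\varrho^{-3/2}\|V\|+C\varrho^{1/2}\|z^2V+h\|+C(N\varrho)^{1/2}\|q'\|_2 .
\]
The choice $\varrho=cN^{-1/4}$ yields, for every realization,
\begin{equation}\label{eq:influence}
 \|(\bT-\bT^{(k)})b\|\le C\sigma^{-1}N^{3/8}\,|\tau_k|\,\|W_k\| .
\end{equation}

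\noindent\textit{Step 3: Integration over the band.}
Let $\Lambda^{(k)}=\Lambda-\psi_k$, and define $X^{(k)}$ with $\Lambda^{(k)}\bT^{(k)}b$ in place of $\Lambda\bT b$. The difference of the two integrands is $\psi_k\bT b+\Lambda^{(k)}(\bT-\bT^{(k)})b$. By Lemma~\ref{lem:signal} and \eqref{eq:influence},
\[
 \|X-X^{(k)}\|_{C^1(J;\HH)}\le\frac C{N\sigma}+\frac{CN^{3/8}}\sigma\,\mathcal I_k,\qquad
 \mathcal I_k=\int_{I'}|\Lambda^{(k)}|\,|\tau_k|\,\|W_k\|\,d\omega .
\]
We apply Cauchy--Schwarz with the weight $|\tau_k|$, whose integral is at most $C\eps\LL$. We then integrate in $\omega_k$, on which $\Lambda^{(k)}$ and $W_k$ do not depend. By Lemma~\ref{lem:one}, \eqref{eq:weight} and Corollary~\ref{cor:moment},
\[
 \E\,\mathcal I_k^2\le C\eps\LL\int_{I'}\E\big[|\Lambda^{(k)}|^2\|W_k\|^2\,\E_k|\tau_k|\big]\,d\omega
 \le C\eps^2\LL^2(\LL/\theta)^2=C\LL^4N^{-2}.
\]
Lemma~\ref{lem:sup} now gives $\E\|X-\E X\|^2_{C(J;\HH)}\le C\LL^5\sigma^{-2}N^{-1/4}$. We combine this with \eqref{eq:absorb} and take $\sigma=N^{-1/16}$.
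\end{proof}

\section{From Point Scatterers to the Transmission Problem}\label{sec:pde}

For small $\eps$ we have $\rho,\kappa\le1$. The balls $B_k=B(y_k,2\eps)$ miss $\supp b$, and they are disjoint because $N^{-1/3}\ge\eps^{1/3}$. On $H^1(\R^3)$, set
\[
 \fa(u,v)=\int\big(\rho^{-1}\nabla u\cdot\nabla v-z^2\kappa^{-1}uv\big),\qquad
 \|v\|_E^2=\int\big(\rho^{-1}|\nabla v|^2+\kappa^{-1}|v|^2\big).
\]
The operator $A=-\kappa\Div\rho^{-1}\nabla$ is self-adjoint and nonnegative on $L^2(\kappa^{-1}dx)$. The exact response $U^\eps=(A-z^2)^{-1}b$ satisfies $\fa(U^\eps,v)=(b,v)$ for all $v\in H^1$.

Let $U=G_z*b+\sum_kq_k\gamma_k$ on $\R^3$, so that $U=\bG b$ in $\OO$. On $B_k$, let $V_k=U-q_k\gamma_k$ be its regular part. Define
\[
 r^2=\eps^3\|q\|_2^2+\sum_k\|V_k\|_{H^1(B_k)}^2 .
\]

\begin{lemma}\label{lem:quasi}
There is $\widetilde U\in H^1(\R^3)$, equal to $U$ outside $\bigcup_kB_k$, such that
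\[
 |\fa(\widetilde U,v)-(b,v)|\le Cr\|v\|_E\quad(v\in H^1),\qquad
 \|\widetilde U-U\|_{L^2}\le C(\eps^{1/2}\|q\|_2+r).
\]
\end{lemma}

\begin{proof}
Write $\langle\cdot\rangle_S$ for the average over $S$. Let $\chi_k\in C_c^\infty(B_k;[0,1])$ equal $1$ on $D_k$, with $|\nabla\chi_k|\le C/\eps$. Define
\[
 \widetilde U=
 \begin{cases}
 U-\sum_k\chi_k\big(V_k-\langle V_k\rangle_{\partial D_k}\big)&\text{outside }D,\\[1mm]
 \langle U\rangle_{\partial D_k}+\dfrac{\bar\rho\,q_k}{8\pi\eps}\big(\eps^2-|x-y_k|^2\big)&\text{in }D_k .
 \end{cases}
\]
Both traces on $\partial D_k$ equal $\langle U\rangle_{\partial D_k}$, so $\widetilde U\in H^1$. By \eqref{eq:FL}, $V_k(y_k)=(\alpha_k-s)q_k$. The mean value formula for the Helmholtz equation then gives
\begin{equation}\label{eq:average}
 4\pi\eps\langle U\rangle_{\partial D_k}
 =q_k\Big[e^{iz\eps}+\Big(\frac{\omega_k^2}{z^2}-1-iz\eps\Big)\frac{\sin z\eps}{z\eps}\Big]
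 =q_k\Big[\frac{\omega_k^2}{z^2}+O(\eps^2)\Big].
\end{equation}
Let $\|v\|_{E,k}$ be the energy norm on $B_k$. Scaling and the trace inequality give
\begin{equation}\label{eq:trace}
 \langle|v|\rangle_{D_k}+|\langle v\rangle_{\partial D_k}|\le C\eps^{-1/2}\|v\|_{E,k}.
\end{equation}
Each bubble makes four contributions to $\fa(\widetilde U,v)-(b,v)$.

\begin{enumerate}[(a)]
\item Green's formula for $U$ outside $D$, with $\mathbf n$ the outer normal of $D_k$, leaves
\[
 -\int_{\partial D_k}v\,\partial_{\mathbf n}U
 =q_ke^{iz\eps}(1-iz\eps)\langle v\rangle_{\partial D_k}-\int_{D_k}(\nabla V_k\cdot\nabla v-z^2V_kv).
\]
Here $e^{iz\eps}(1-iz\eps)=1+O(\eps^2)$, and the last integral is $O(\|V_k\|_{H^1(B_k)}\|v\|_{E,k})$.
\item By the Poincar\'e inequality on $B_k$, the cutoff term has $H^1$ norm at most $C\|\nabla V_k\|_{L^2(B_k)}$. It contributes $O(\|V_k\|_{H^1(B_k)}\|v\|_{E,k})$.
\item In $D_k$ we have $\rho^{-1}\nabla\widetilde U=-q_k(x-y_k)/(4\pi\eps^3)$. The interior gradient term is therefore exactly $q_k(\langle v\rangle_{D_k}-\langle v\rangle_{\partial D_k})$.
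\item We have $\int_{D_k}\kappa^{-1}=4\pi\eps/\omega_k^2$, and the quadratic part of $\widetilde U$ is $O(\eps|q_k|)$. By \eqref{eq:average}, the interior mass term is $-q_k\langle v\rangle_{D_k}+O(\eps^2|q_k|\langle|v|\rangle_{D_k})$.
\end{enumerate}
The leading terms of (a), (c) and (d) cancel. By \eqref{eq:trace}, the remainder is at most
\[
 C\big(\eps^{3/2}|q_k|+\|V_k\|_{H^1(B_k)}\big)\|v\|_{E,k}.
\]
Summing over $k$ proves the first estimate. For the second, both $q_k\gamma_k$ and $\widetilde U$ have $L^2(D_k)$ norm $O(\eps^{1/2}|q_k|)$. The other terms are bounded by $C\|V_k\|_{H^1(B_k)}$.
\end{proof}

\begin{proposition}\label{prop:pde}
We have
\begin{equation}\label{eq:r}
 \eps^{-1}\,\E[|\Lambda|^2r^2]\le C\LL^2\eps N^{1/3},
\end{equation}
and
\[
 \E\sup_{t\in\R}\Big\|\int_{I'}e^{-i\omega t}\Lambda\,(U^\eps-U)\,d\omega\Big\|_\HH\le C\LL N^{-1/3}.
\]
\end{proposition}

\begin{proof}
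Write $V_k=G_z*b+V_k^{\rm sc}$, where $V_k^{\rm sc}=\sum_{l\ne k}q_l\gamma_l$. For $x\in B_k$, apply Proposition~\ref{prop:moment} with the coefficients $\gamma_l(x)$ and $\partial_i\gamma_l(x)$, $l\ne k$. By \eqref{eq:sums},
\[
 \E\big(|V_k^{\rm sc}(x)|^2+|\nabla V_k^{\rm sc}(x)|^2\big)\le C\eps N^{4/3}.
\]
The same proposition gives $\E\|q\|_2^2\le C\theta$. Hence $r^2\le CN\eps^3+r_1^2$, where $\E r_1^2\le C\theta\eps^3N^{4/3}$. Lemma~\ref{lem:signal} yields
\[
 \E[|\Lambda|^2r^2]\le C\theta^{-1}N\eps^3+C\LL^2\theta^{-1}\eps^3N^{4/3}\le C\LL^2\eps^2N^{1/3},
\]
which is \eqref{eq:r}. By Lemma~\ref{lem:quasi} and Cauchy--Schwarz, we also get $\E[|\Lambda|\,\|\widetilde U-U\|_{L^2}]\le C\eps^{1/2}$.

It remains to estimate $\widetilde U-U^\eps$. Let $h$ be a unit vector of $L^2(\kappa^{-1}dx)$, independent of $\omega$, and let $v=(A-z^2)^{-1}h$. Then
\[
 \Big|\int\kappa^{-1}h\,(\widetilde U-U^\eps)\Big|=|\fa(\widetilde U-U^\eps,v)|\le Cr\|v\|_E .
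\]
By the spectral theorem,
\[
 \int_{I'}\|v\|_E^2\,d\omega\le\sup_{x\ge0}\int_{I'}\frac{1+x}{|x-z^2|^2}\,d\omega\le\frac C\eps .
\]
We apply Cauchy--Schwarz in $\omega$, take the supremum over $h$, and use $\kappa\le1$. For every $t$,
\[
 \Big\|\int_{I'}e^{-i\omega t}\Lambda\,(\widetilde U-U^\eps)\,d\omega\Big\|_{L^2}^2
 \le\frac C\eps\int_{I'}|\Lambda|^2r^2\,d\omega .
\]
By \eqref{eq:r} and $\eps\le1/N$, the right side has expectation at most $C\LL^2N^{-2/3}$.
\end{proof}

\section{Energy Estimates and Proofs of the Main Results}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textit{Step 1: Frequencies outside the band.}
The causal solution of \eqref{eq:pde} satisfies
\begin{equation}\label{eq:inversion}
 e^{-\eps t}u(t)=\frac1{2\pi}\int_\R e^{-i\omega t}\Lambda(z)U^\eps(z)\,d\omega,\qquad z=\omega+i\eps .
\end{equation}
For $x\ge0$ we have $|x-z^2|=|\sqrt x-z||\sqrt x+z|\ge\eps\max(\sqrt x,\eps)$. So $\|U^\eps\|_E\le C\eps^{-2}$ for all real $\omega$. Only frequencies $\omega_j\in I$ contribute to $\Lambda$. Hence, for every $\nu$,
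\[
 |\Lambda(z)|\le C_\nu\eps^\nu(1+|\omega|)^{-\nu}\qquad(\omega\notin I').
\]
The frequencies outside $I'$ therefore contribute $O(\eps)$ to \eqref{eq:inversion} and to \eqref{eq:plancherel} below.

\smallskip\noindent\textit{Step 2: Tracking.}
On $I'$, we replace $U^\eps$ by $\bG b$ using Proposition~\ref{prop:pde}. We replace the resulting integral by its mean using Proposition~\ref{prop:conc}, and we identify the mean using Proposition~\ref{prop:mean}. This gives
\[
 \E\sup_{t\in J}\|e^{-\eps t}u(t)-p_F(t)\|_\HH\le C\LL^3N^{-1/16}.
\]
The map $\omega\mapsto G_\omega*f(\omega)\in\HH$ is Lipschitz and compactly supported, so $\|p_F(t)\|_\HH\le C/(1+|t|)$. On $J$ we thus have $e^{\eps t}\le e$ and $|e^{\eps t}-1|\,\|p_F(t)\|_\HH\le C\eps$. For $t\le-2/\eps$ we have $u(t)=0$ and $\|p_F(t)\|_\HH\le C\eps$. This proves (i).

\smallskip\noindent\textit{Step 3: Amplitude.}
Apply Lemma~\ref{lem:sup} to $X(t)=\sum_ja_j(\omega_j)e^{-i\omega_jt}$, where $X^{(k)}$ omits the $k$th term. It gives $\E\sup_J|X-\E X|^2\le C\LL/N$. The function $\E X$ is the Fourier transform of $n\sum_ja_j$, which is uniformly Lipschitz and supported in $I$. So $|\E X(t)|\le C\eps$ for $|t|\ge1/\eps$, and (ii) follows.

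\smallskip\noindent\textit{Step 4: Energy.}
Since $\EE(t)=\EE_\lambda$ for $t\ge0$, Plancherel's theorem gives
\begin{equation}\label{eq:plancherel}
 \EE_\lambda\le2\eps\int_\R e^{-2\eps t}\EE(t)\,dt
 \le C\eps\int_\R(1+\omega^2)\,|\Lambda|^2\,\|U^\eps\|_E^2\,d\omega .
\end{equation}
Let $\omega\in I'$. Taking imaginary and real parts shows that $\eps\|v\|_E^2\le C|\fa(v,\bar v)|$. As $b$ is real, $\eps\|U^\eps\|_E^2\le C|(b,U^\eps)|$. The form $\fa$ is symmetric and $\widetilde U=U$ on $\supp b$, so
\[
 |(b,U)-(b,U^\eps)|=|\fa(\widetilde U,U^\eps)-(b,U^\eps)|\le Cr\|U^\eps\|_E .
\]
Young's inequality now gives $\eps\|U^\eps\|_E^2\le C(1+\|\bG-\bG_0\|)+C\eps^{-1}r^2$. By Lemma~\ref{lem:signal}, Corollary~\ref{cor:moment} and \eqref{eq:r},
\[
 \E\big[\eps|\Lambda|^2\|U^\eps\|_E^2\big]
 \le C\theta^{-1}+C(\theta^{-3})^{1/2}\theta^{1/2}+C\LL^2\eps^{2/3}\le C\theta^{-1}.
\]
Inserting this in \eqref{eq:plancherel} proves (iii).
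\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:any}]
Consider the functions $\vartheta(t)=\frac1{2\pi}\int e^{-i\omega t}\widehat\vartheta(\omega)\,d\omega$ with $\widehat\vartheta$ smooth and supported in $I$. They are dense in $C([0,T];\mathbb C)$. Indeed, a measure on $[0,T]$ that annihilates them has an entire Fourier transform that vanishes on $I$, so it is zero. Hence there are finitely many such $\vartheta_i$ and real $\varphi_i\in C_c^\infty(\Omega)$ with
\[
 \sup_{0\le t\le T}\Big\|p(t)-\re\sum_i\vartheta_i(t)\varphi_i\Big\|_{L^2(\Omega)}\le\delta .
\]
The spectrum $f=\sum_i\widehat\vartheta_i(\omega)(-\Delta-\omega^2)\varphi_i$ is admissible. Since $G_\omega*(-\Delta-\omega^2)\varphi_i=\varphi_i$, its field is $p_F=\re\sum_i\vartheta_i\varphi_i$, which vanishes outside $\Omega$ at all times. All assertions now follow from Theorem~\ref{thm:main}, because $N\ge\eps^{-a}$.
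\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\Box=\partial_t^2-\Delta$. Choose $\varphi\in C_c^\infty(\Omega\times J_0)$ with $\iint p\,\Box\varphi=1$, and set $\delta=(2\|\Box\varphi\|_{L^1_tL^2_x})^{-1}$. The hypothesis gives $|\iint u\,\Box\varphi|\ge1/2$.

Let $y_j$ be the centers of the balls. Fix $\chi_0\in C_c^\infty(\R^3;[0,1])$ equal to $1$ on $B(0,2)$, and put $\chi(x)=\max_j\chi_0((x-y_j)/\eps)$. Then $\|\chi\|_{H^1}^2\le CN\eps$, whether or not the balls overlap. The Lipschitz test function $(1-\chi)\varphi$ is supported where $u$ solves the free wave equation. Therefore
\[
 \iint u\,\Box\varphi=\iint\big(\nabla u\cdot\nabla\varphi-\partial_tu\,\partial_t\varphi\big)
 =\iint\big(\nabla u\cdot\nabla(\chi\varphi)-\chi\,\partial_tu\,\partial_t\varphi\big).
\]
Since $\rho,\kappa\le1$, the last integral is at most $C_\varphi(N\eps)^{1/2}\sup_{J_0}\EE^{1/2}$ in modulus. This proves the theorem.
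\end{proof}

\end{document}
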